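\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\half}{\tfrac12}

\title{Biomarker combination based on the Youden index in polynomial time:\\ near-minimax rates and root-$n$ inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagnostic rule built from $p$ biomarkers needs combination coefficients, a cutoff, and an estimate of its accuracy. Under a single index model with an unknown monotone link, Sun, Li and Zhou proved that a two-stage method estimates the optimal cutoff and Youden index consistently when $p$ is fixed. We replace its nonconvex first stage by a randomized polynomial-time procedure and prove a finite-sample bound. Let $n$ be the size of the smaller group. Suppose that the disease risk falls in any interval of length $h$ with probability $O(h^\alpha)$, where $\alpha\in[0,1]$ is unknown and $\alpha=0$ is no restriction. Suppose also that a resolution condition holds, for which a moment bound and H\"older continuity of either the link or the score distribution suffice. Then the Youden index of the fitted linear rule is within $(p/n)^{(1+\alpha)/(2+\alpha)}$ of the optimum, and the optimum is estimated with this error plus $n^{-1/2}$, both up to logarithmic factors. Both rates are minimax up to such factors. If $\alpha>0$, $p$ is below $n^{\alpha/(2+2\alpha)}$ by a power of $\log n$, and sensitivity and specificity stay away from $0$ and $1$, the estimated index has the normal limit that it would have if the optimal rule were known. This exponent of $n$ cannot be increased. The upper bounds extend to an imperfect reference test that is independent of the biomarkers given disease status.
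\end{abstract}

\section{Introduction}

A diagnosis usually rests on several measurements, and clinicians commonly reduce them to a weighted sum that is compared with a cutoff. The weights have traditionally been chosen to maximize the area under the ROC curve (AUC), either under normality \cite{su} or empirically \cite{pepe,ma}. Once a cutoff is required, a more direct criterion is the Youden index \cite{youden,yin}, the largest attainable value of sensitivity plus specificity minus one.

Sun, Li and Zhou \cite{sun} joined the two criteria. They estimate the coefficients by maximizing a smoothed AUC and then the cutoff by maximizing the empirical Youden index. Their Theorem 1 states that, under a single index model with a fixed number of biomarkers, the estimated cutoff and index converge in probability. It gives no rate and no limit law, so it does not establish the coverage of a confidence interval. It also concerns the global maximizer of a nonconvex function, which a numerical routine need not find.

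This article gives a method that can provably be computed in polynomial time and has nearly optimal error under a weak resolution condition. It returns one linear combination and one cutoff. The link may be discontinuous, $p$ may grow with $n$, and no shape is assumed for the law of the biomarkers. The loss in Youden index is of order $\sqrt{p/n}$ in general and $(p/n)^{2/3}$ when the disease risk has a bounded density, up to logarithmic factors. A rate faster than $n^{-1/2}$ makes the cost of fitting the rule negligible, and this yields valid confidence intervals. Such rates are classical for exact empirical maximization, which is NP-hard. To our knowledge, no polynomial-time method was known to attain them in this model.

Section 2 gives notation and reviews earlier results. Section 3 presents the method, its error bounds, lower bounds and a confidence interval. Section 4 treats an imperfect reference test, and Section 5 discusses limitations. The proofs are in the appendices.

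\section{Preliminaries}

\subsection{Notations}

Let $T\in\mathbb R^p$ be the biomarkers and $D\in\{0,1\}$ the disease status. For $d=0,1$ we observe independent copies $T^d_1,\dots,T^d_{n_d}$ from the law $P_d$ of $T$ given $D=d$. The two samples are independent, and $n=\min(n_0,n_1)\ge4$. Throughout we assume the single index model
\[
\mathbb P(D=1\mid T)=H(\omega_0'T),\qquad \omega_0\ne0,\quad H\text{ unknown and nondecreasing}.
\]
Put $P=(P_0+P_1)/2$ and $\eta=dP_1/d(P_0+P_1)$. Thus $\eta(T)$ is the disease risk in a population with prevalence one half. By Bayes' formula, $\eta(T)=G(S)$, where $S=\omega_0'T/\|\omega_0\|$ and $G:\mathbb R\to[0,1]$ is nondecreasing.

The rule $g_{\omega,c}=\I(\omega'T>c)$ has index $J(\omega,c)=P_1(\omega'T>c)-P_0(\omega'T>c)$. Since $dP_1-dP_0=4(\eta-\half)dP$, the best of all rules is $g_0=\I(\eta>\half)$, a threshold rule in $S$. Its index is $J_0=4\E_P(\eta-\half)_+$. The regret of a linear rule is
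\begin{equation}\label{regret}
\Reg(\omega,c)=J_0-J(\omega,c)=4\E_P\big[|\eta-\half|\,\I(g_{\omega,c}\ne g_0)\big].
\end{equation}
We write $\wh J(\omega,c)$ for the empirical version of $J(\omega,c)$, and $\wh J^{\rm or}$ for the empirical index of the unknown rule $g_0$. The letter $C$ denotes universal constants.

Two quantities enter the bounds. The first is the concentration function of the risk,
\[
Q(h)=\sup_a P(|\eta(T)-a|\le h).
\]
Always $Q\le1$, and $Q(h)=O(h)$ if $\eta(T)$ has a bounded density. Conditions of this kind come from work on ranking \cite{clv}. The second, for $K\ge2$, measures what is lost by working with range $K$ and resolution $1/K$:
\[
r_K=P(\|T\|>K)+\E_P\,\zeta,\qquad \zeta=G(S+1/K)-G(S-1/K).
\]
The method takes $K$ as its only tuning input. The resolution condition is
\begin{itemize}
\item[(R)] $r_K\le1/n$ and $\log K=O(\log n)$.
\end{itemize}
For example, fix $a\in(0,1]$ and $A>0$. Suppose that $\E_P\|T\|^a\le n^A$, and that either $G$ or the distribution function of $S$ is H\"older with exponent $a$ and constant $n^A$. Fubini's theorem gives $\E_P\zeta\le\sup_sP(|S-s|\le1/K)$, so in both cases $r_K\le3n^AK^{-a}$. Then (R) holds with $K=(3n^{A+1})^{1/a}$.

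\subsection{Existing methods}

\subsubsection{Empirical and smoothed maximization}
For one biomarker, the empirical Youden index is asymptotically normal and the cutoff converges at rate $n^{-1/3}$ under smoothness conditions \cite{hsieh}. Root-$n$ theory is also available when the density ratio has a parametric form, with or without a gold standard \cite{yuan,chang}. For a combination of tests, Zheng, Li and Yu \cite{zheng} obtain the rate $n^{-1/3}$ for the ROC curve by smoothed likelihood. Sun et al.\ \cite{sun2} study a smoothed and penalized weighted Youden index under regularity conditions; their algorithm is guaranteed to approach stationary points.

By the theory of empirical risk minimization \cite{tsy,mn,bbl}, the exact maximizer of $\wh J(\omega,c)$ has regret of order $(p/n)^{(1+\alpha)/(2+\alpha)}$, up to logarithms, if $P(|\eta-\half|\le h)=O(h^\alpha)$. Computing that maximizer is NP-hard when $p$ is part of the input \cite{jp}.

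\subsubsection{Polynomial-time methods}
The single index algorithms of \cite{kakade,hu} assume a Lipschitz link, and their sample sizes depend polynomially on its Lipschitz constant and on norm bounds. Chen et al.\ \cite{ckmy} treat classification with an odd Lipschitz link. Chandrasekaran et al.\ \cite{ckst} reach excess error $\epsilon$ from about $\gamma^{-2}\epsilon^{-4}$ observations when the link is known and odd and all scores are at least $\gamma$ from the cutoff. These two papers also allow certain departures from the model. Diakonikolas et al.\ \cite{dkktz} handle Tsybakov noise for well-behaved isotropic covariates. None of these results gives the rates below.

\section{The proposed method}

\subsection{Estimation}

The first stage produces a list of candidate rules. It forecasts the status of one subject at a time, and fits local linear scores that test these forecasts on intervals of risk of every dyadic length. A further linear score is trained to agree with the forecasts.

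Several ingredients are known. The forecasts use defensive forecasting \cite{vts} with Foster's randomization between adjacent values \cite{foster}. Linear tests were combined with calibration in \cite{gollakota,okk}. Our analysis of exponential weights follows \cite{bk,be}. Dividing a piecewise linear payoff by the size of the score is an idea from \cite{ckmy,ckst}, and training a linear rule where it disagrees with a teacher is from \cite{ckmy}. What we add is the cascade of local scores, together with a telescoping argument that sums their errors at a logarithmic cost.

For $t=1,\dots,n$ draw a fair coin $Y_t\in\{0,1\}$ and set $X_t=T_t^{Y_t}$. The pairs $(X_t,Y_t)$ are independent, with $X_t\sim P$ and $\mathbb P(Y_t=1\mid X_t)=\eta(X_t)$. Let $\lambda_0\le1/16$ be a sufficiently small universal constant, and put
\[
N=\lceil n/\lambda_0\rceil,\qquad \mathcal G=\{0,1/N,\dots,1\},\qquad B=4nK^2 .
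\]
The following procedure is run once for each power of two $h\in[1/n,1]$. In round $t$ it issues a forecast $q_t\in\mathcal G$ before using $Y_t$. If $\|X_t\|>K$ the round is skipped, meaning that all payoffs and tests below are zero.

\paragraph{Learners.}
A learner has a box $\Theta$, a rate $\lambda$, and concave payoffs $\phi_t$ on $\Theta$. Its law $\mu_t$ in round $t$ has density proportional to $\exp(\lambda\sum_{j<t}\phi_j)$ on $\Theta$. The first $p+1$ coordinates of $\theta\in\Theta$ are $(\omega,c)$, and $\ell_t(\theta)=\omega'X_t-c$. Before $X_t$ is used, polynomially many points are drawn approximately from $\mu_t$, as specified in Appendix A.1. Their empirical law is $\wh\mu_t$. We write $\mu f=\int f\,d\mu$.

\paragraph{Cell learners.}
A cell is a dyadic interval $I=[u,u+L)\subset[0,1]$ of length $L\in[h,1]$; the last cell of each length also contains $1$. Each cell has a learner with box $[-B,B]^{p+1}$ and rate $\lambda_0L$. Define
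\[
\sigma_t^I=1+\wh\mu_t^I|\ell_t|,\qquad e_t^I=\wh\mu_t^I\ell_t/\sigma_t^I,\qquad F_t^I=\I(\sigma_t^I\ge4).
\]
Set $A_t^I(q)=1$ if $q\in I$ and $F_t^{I'}=1$ for every shorter cell $I'$ containing $q$, and $A_t^I(q)=0$ otherwise. Thus a subject is passed to longer and longer cells until it meets one with $F_t^I=0$. The payoff is
\[
\phi_t^I=A_t^I(q_t)\,\big\{(Y_t-q_t)\ell_t-\tfrac L2(|\ell_t|-1)_+\big\}/\sigma_t^I .
\]

\paragraph{The rule learner.}
One more learner, marked $\star$, has rate $\lambda_0h$. Besides $(\omega,c)\in[-B,B]^{p+1}$, it has a coordinate $\beta_\tau\in[1,B]$ for each $\tau=\half\pm2^{-i}$ with $h/4\le2^{-i}\le1/4$. The \emph{candidate} $(\omega_t,c_t)$ is the mean of $(\omega,c)$ under $\wh\mu_t^\star$.

For $|q-\half|>h$, let $s=s(q)$ be the sign of $q-\half$. Let $\kappa=\kappa(q)$ be the power of two with $|q-\half|/4<\kappa\le|q-\half|/2$, and let $\tau=\half+s\kappa$. Define
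\[
U_t(q)=\I\{g_{\omega_t,c_t}(X_t)\ne\I(q>\half)\},\qquad
\sigma_t^\star(q)=\wh\mu_t^\star(|\ell_t|+\beta_\tau),\qquad
e_t^\star(q)=\frac{\wh\mu_t^\star(s\ell_t-\beta_\tau)}{\sigma_t^\star(q)}.
\]
For $|q-\half|\le h$, $U_t(q)$ and all its multiples are zero. With everything evaluated at $q_t$ and $x_-=\max(-x,0)$, the payoff is
\[
\phi_t^\star=U_t\,\big\{s(Y_t-\tau)(s\ell_t-\beta_\tau)-\kappa(s\ell_t)_-\big\}/\sigma_t^\star .
\]

\paragraph{Forecasts.}
The tests are the following maps from $\mathcal G$ to $[-1,1]$, together with their negatives:
\begin{itemize}
\item for each cell $I$ and each $v\in\mathcal G$, with rate $\lambda_0L$:
\[
A_t^I(q)e_t^I,\qquad A_t^I(q)\I(q\ge v)/\sigma_t^I,\qquad A_t^I(q)(1-F_t^I)\I(q\ge v);
\]
\item with rate $\lambda_0h$: $\ U_t(q)s(q)e_t^\star(q)$ and $U_t(q)s(q)$.
\end{itemize}
Denote them by $f_{t,a}$, $a\in\mathcal A$, with rates $\lambda_a$. Put
\[
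W_{t,a}=\prod_{j<t}\big\{1+\lambda_a(Y_j-q_j)f_{j,a}(q_j)-\lambda_a^2|f_{j,a}(q_j)|\big\},\qquad
\Psi_t=\sum_a\lambda_aW_{t,a}f_{t,a}.
\]
If $\Psi_t(0)\le0$, take $q_t=0$. Otherwise, if $\Psi_t(1)\ge0$, take $q_t=1$. In the remaining case $\Psi_t(v)>0\ge\Psi_t(v+1/N)$ for some $v\in\mathcal G$, and $q_t$ is drawn from these two points so that $\Psi_t(q_t)$ has mean zero.

\paragraph{Second stage.}
Using all subjects, let $(\wh\omega,\wh c)$ maximize $\wh J(\omega,c)$ over all $c\in\mathbb R$ and all candidates $\omega=\omega_t$ from all runs. Set $\wh J=\wh J(\wh\omega,\wh c)$. This is the second stage of \cite{sun}, applied to $O(n\log n)$ directions.

\subsection{Asymptotic properties}

Let $\Lambda=\log(nK)$ and
\[
\epsilon_n=\inf_{0<h\le1}\Big\{\frac{p\Lambda^2}{nh}+\Lambda\,hQ(h)\Big\}+r_K .
\]

\begin{theorem}\label{main}
The method uses a number of arithmetic operations polynomial in $n_0+n_1$, $p$ and $\log K$. Under the single index model, for all $p$, $n\ge4$ and $K\ge2$,
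\begin{equation}\label{mainbound}
\E\,\Reg(\wh\omega,\wh c)+\E|\wh J-\wh J^{\rm or}|\le C\epsilon_n,\qquad
\E|\wh J-J_0|\le n^{-1/2}+C\epsilon_n .
\end{equation}
If (R) holds and $Q(h)\le Mh^\alpha$ for all $h>0$, with fixed $M$ and $\alpha\in[0,1]$, then $C\epsilon_n$ may be replaced by
\[
O\Big(\log n\,\Big(\frac{p\log n}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}\Big).
\]
\end{theorem}

The method does not use $M$ or $\alpha$. The case $\alpha=0$ always applies, and gives $\sqrt{p\log^3n/n}$ under (R) alone.

Theorem~\ref{main} does not require the coefficients to be identified. To estimate them and the cutoff, normalize $\omega_{01}=1$ and recall two assumptions of \cite{sun}.
\begin{itemize}
\item[(A2)] Given the other biomarkers, $T_1$ has an everywhere positive density, and the support of $T$ lies in no affine hyperplane.
\item[(B)] The function $c\mapsto J(\omega_0,c)$ has a unique, well-separated maximizer $c_0$.
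\end{itemize}
In \cite{sun}, (A2) is worded with linear subspaces. The affine reading is needed, since the coefficient of a constant biomarker is not identified. Their compactness assumption (A1) is not needed here.

\begin{corollary}\label{cutoff}
Fix $p$ and a distribution satisfying the model, (A2) and (B). Let $K\to\infty$ with $\log K=O(\log n)$.
\begin{itemize}
\item[(a)] $\wh J\to_PJ_0$ and $(\wh\omega,\wh c)/\wh\omega_1\to_P(\omega_0,c_0)$.
\item[(b)] Suppose also that (R) holds, $Q(h)=O(h^\alpha)$ with $\alpha\in(0,1]$, and the conditional density in (A2) is continuous in its argument. Then
\[
\|(\wh\omega,\wh c)/\wh\omega_1-(\omega_0,c_0)\|=O_P\big(\log n\,(\log n/n)^{\alpha/(2+\alpha)}\big).
\]
\end{itemize}
\end{corollary}

Part (a) recovers the conclusion of Theorem 1 of \cite{sun} for the new estimator. For $\alpha=1$, part (b) gives the cube-root rate of a single biomarker, up to logarithms.

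For the lower bounds, let $\mathcal P_\alpha$ be the set of single index models in dimension $p$ with $r_{n^2}\le1/n$ and $Q(h)\le5h^\alpha$ for all $h>0$. Theorem~\ref{main} with $K=n^2$ holds uniformly over $\mathcal P_\alpha$.

\begin{theorem}\label{lower}
Let $n_0=n_1=n$, $2\le p\le n$ and $\alpha\in[0,1]$. All estimators $(\bar\omega,\bar c,\bar J)$, whatever their running time, satisfy
\[
\sup_{\mathcal P_\alpha}\E\,\Reg(\bar\omega,\bar c)\ge\frac1C\Big(\frac pn\Big)^{\frac{1+\alpha}{2+\alpha}},\qquad
\sup_{\mathcal P_\alpha}\E|\bar J-J_0|\ge\frac1C\Big\{\frac1{\sqrt n}+\frac1{\log^2(ep)}\Big(\frac pn\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\}.
\]
\end{theorem}

The proof uses Assouad's method and moment matching \cite{tsybook,cl}. The next result shows that the estimator of \cite{sun} does not satisfy Theorem~\ref{main}, even when it is computed exactly.

\begin{proposition}\label{auc}
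Let $p=2$ and $n_0=n_1=n$. Let $\wh J^{\rm TS}$ be the estimator of \cite{sun}, with coefficients $(1,\vartheta)$, $\vartheta\in[-1,1]$, and the recommended bandwidth $h_n=(n_0n_1)^{-0.1}$. There is a sequence of models in $\mathcal P_0$, each supported on five points, along which $\liminf_n\mathbb P(J_0-\wh J^{\rm TS}\ge n^{-1/4}/2)>0$.
\end{proposition}

\subsection{Inference for Youden index}

Let $\wh{Se}$ and $\wh{Sp}$ be the empirical sensitivity and specificity of the fitted rule, and put
\[
\wh s^{\,2}=\wh{Se}(1-\wh{Se})/n_1+\wh{Sp}(1-\wh{Sp})/n_0 .
\]

\begin{theorem}\label{clt}
Let $n\to\infty$, where $p$ and the single index model may depend on $n$. Suppose that $\sqrt n\,\epsilon_n\to0$ and that the sensitivity and specificity of $g_0$ stay bounded away from $0$ and $1$. Then $(\wh J-J_0)/\wh s\to_dN(0,1)$. Hence $\wh J\pm z\wh s$, with $z$ a normal quantile, has asymptotically the nominal coverage.
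\end{theorem}

Under (R) and $Q(h)=O(h^\alpha)$, the condition $\sqrt n\,\epsilon_n\to0$ holds when $p\log^3n=o(n^{\alpha/(2+2\alpha)})$. For a risk with bounded density this allows $p$ of nearly order $n^{1/4}$. By Theorem~\ref{lower}, no estimator is uniformly root-$n$ consistent over $\mathcal P_\alpha$ when $p\le n$ grows like a larger power of $n$. For fixed $p$ and a fixed distribution satisfying (R), it is enough that $Q(h)=o(\log^{-3}(1/h))$; to see this, let $h\sqrt n/\Lambda^2$ tend to infinity slowly.

\section{When the reference test is imperfect}

\subsection{Estimation}
Suppose that the two groups are defined by a reference test $R$ instead of $D$. As in \cite{sun}, assume that $T$ and $R$ are independent given $D$, and that
\[
\rho=\mathrm{ppv}+\mathrm{npv}-1>0,\qquad \mathrm{ppv}=\mathbb P(D=1\mid R=1),\quad \mathrm{npv}=\mathbb P(D=0\mid R=0).
\]
Run the method on these groups, with $n$ the smaller of their sizes, and call the output $(\breve\omega,\breve c,\breve J)$. This does not require knowledge of $\rho$.

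\subsection{Asymptotic properties}
Here $\Reg$, $J_0$, $Q$ and $r_K$ still refer to the true disease status.

\begin{theorem}\label{imperfect}
Under the single index model and the two assumptions above,
\[
\E\,\Reg(\breve\omega,\breve c)\le C\breve\epsilon_n,\qquad
\E|\breve J/\rho-J_0|\le(\rho^2n)^{-1/2}+C\breve\epsilon_n,
\]
where $\breve\epsilon_n=\inf_{0<h\le1}\{p\Lambda^2/(\rho^2nh)+\Lambda hQ(h)\}+r_K/\rho$.
\end{theorem}

Apart from the remainder $r_K/\rho$, the imperfect reference reduces the sample size from $n$ to $\rho^2n$. Estimating $J_0$ itself requires $\rho$. Theorem 3 of \cite{sun} is printed with the product $\rho\breve J$, but the identity $\wt J=\rho J$ derived there calls for the quotient.

\section{Discussion}

Under the single index model and condition (R), polynomial running time costs at most logarithmic factors over the classes $\mathcal P_\alpha$, both for choosing a linear rule and for estimating the optimal index.

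The polynomial has a high degree, and we report no numerical study; a practical implementation remains to be developed. Exact empirical maximization also needs less than our method does. It has no remainder $r_K$, and it needs the risk to be spread out only near $\half$, whereas $Q$ involves all levels of risk. We do not know how far these two requirements can be relaxed in polynomial time. The logarithmic factors have not been optimized.

\appendix

\section{Proof of Theorem \ref{main}}

We may assume $p\le n$, since otherwise \eqref{mainbound} is trivial. For the same reason the infimum in $\epsilon_n$ may be restricted to $h\ge1/n$. Because $Q(jh)\le jQ(h)$ for integers $j\ge1$, it suffices to prove the bound for each power of two $h\in[1/n,1]$. Fix such an $h$ and consider its run. Sums over $t$ omit skipped rounds unless stated otherwise. We often drop the index $t$, writing $\eta,S,\zeta$ for their values at $X_t$ and $q$ for $q_t$. Given the past, $X_t$, the laws $\wh\mu_t$ and $q_t$, the label $Y_t$ has mean $\eta$.

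\subsection{Sampling and running time}
We use two published facts.
\begin{itemize}
\item[(F1)] If $\mu$ is a log-concave probability measure and $\psi$ a seminorm, then $(\mu\psi^k)^{1/k}\le Ck\,\mu\psi$ for all $k\ge1$ (Borell's lemma; \cite[Theorem 2.4.6]{bgvv}).
\item[(F2)] Let $b\ge2$, and let $\Phi$ be concave and $b$-Lipschitz on a box in $\mathbb R^d$ with side lengths in $[1,b]$. A point of the box whose law is within $\delta$ in total variation of the density proportional to $e^\Phi$ can be drawn with a number of arithmetic operations and evaluations of $\Phi$ polynomial in $d$, $\log b$ and $1/\delta$ \cite{lv}.
\end{itemize}
Call $\wh\mu$ accurate for $\mu$ if, for every vector $z$,
\begin{equation}\label{acc}
\big|(\wh\mu-\mu)(z'\theta)\big|+\big|(\wh\mu-\mu)|z'\theta|\big|\le\mu|z'\theta|/n .
\end{equation}
For $m$ exact draws in dimension $d$, symmetrization and contraction bound the expected supremum of the left side over $\{z:\mu(z'\theta)^2\le1\}$ by $C\sqrt{d/m}$. By (F1), $\{\mu(z'\theta)^2\}^{1/2}\le C\mu|z'\theta|$. So \eqref{acc} fails with probability at most $Cn\sqrt{d/m}$.

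At most $2n^3$ laws are sampled over all runs. Take $m=\lceil Cdn^{10}\rceil$, and use (F2) with $\delta=1/(4n^4m)$ and $b$ polynomial in $n$ and $K$. Then all the $\wh\mu_t$ are accurate with probability at least $1-1/n$. There are $O(n^2)$ tests, so the total running time is polynomial.

For the analysis, replace any inaccurate $\wh\mu_t$ by $\mu_t$. This changes the output with probability at most $1/n\le\epsilon_n$. We may therefore assume that \eqref{acc} always holds. In particular, $\mu_t|z'\theta|\le2\wh\mu_t|z'\theta|$.

\subsection{Two sequential inequalities}

\begin{lemma}\label{forecast}
Every test $f_t=f_{t,a}$, with rate $\lambda=\lambda_a$, satisfies
\[
\Big|\E\sum_t(\eta-q)f_t(q)\Big|\le\frac{\log|\mathcal A|}{\lambda}+3\lambda\,\E\sum_t|f_t(q)| .
\]
\end{lemma}

\begin{proof}
Fix $y\in\{0,1\}$ and average over the draw of $q_t$. In the first two cases of the forecasting rule, $(y-q_t)\Psi_t(q_t)\le0$. In the third, its mean equals that of $(v-q_t)\Psi_t(q_t)$. Since $\lambda_a\ge1/N$, this variable is at most
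\[
|\Psi_t(q_t)|/N\le\sum_aW_{t,a}\lambda_a^2|f_{t,a}(q_t)|.
\]
So $\E\sum_aW_{t,a}$ is nonincreasing in $t$, and Jensen's inequality gives $\E\log W_{n+1,a}\le\log|\mathcal A|$. As $\log(1+x)\ge x-x^2$ for $|x|\le\half$,
\[
\log W_{n+1,a}\ge\sum_t\{\lambda(Y_t-q)f_t(q)-3\lambda^2|f_t(q)|\}.
\]
Take expectations, and repeat with the test $-f_t$.
\end{proof}

\begin{lemma}\label{weights}
Consider a learner of dimension $d$ and rate $\lambda$. Let $A_t$ be $A_t^I(q_t)$ for a cell learner and $U_t(q_t)$ for the rule learner. For every $\theta^*\in\Theta$,
\[
\sum_t\phi_t(\theta^*)\le\sum_t\mu_t\phi_t+C_0\lambda\sum_tA_t+Cd\Lambda/\lambda ,
\]
where $C_0$ does not depend on $\lambda_0$.
\end{lemma}

\begin{proof}
Let $Z_t=\int_\Theta\exp(\lambda\sum_{j<t}\phi_j)$. The payoff vanishes when $A_t=0$. Otherwise $|\phi_t|$ is bounded by $2|\ell_t|/\sigma^I_t$ or by $2(|\ell_t|+|\beta_\tau|)/\sigma_t^\star$, a seminorm with $\mu_t$-mean at most $4$. Expanding the exponential and using (F1) gives, for small $\lambda_0$,
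\[
\log(Z_{t+1}/Z_t)=\log\mu_te^{\lambda\phi_t}\le\lambda\mu_t\phi_t+C_0\lambda^2A_t .
\]
Next, $|\phi_t|\le B_0:=2B(\sqrt pK+2)$ on $\Theta$. Put $\delta=1/(2nB_0)$. By concavity, $\sum_t\phi_t\ge\sum_t\phi_t(\theta^*)-1$ on $(1-\delta)\theta^*+\delta\Theta$. Hence
\[
\log(Z_{n+1}/Z_1)\ge d\log\delta+\lambda\Big\{\sum_t\phi_t(\theta^*)-1\Big\}.
\]
Combine the two displays, noting that $\log(1/\delta)\le C\Lambda$.
\end{proof}

\subsection{One cell}
For real $v$ let $b(v)=\inf\{x\in[-2K,2K]:G(x)\ge v\}$, with $\inf\emptyset=2K$. The function $b$ is nondecreasing, and for $|x|\le2K$,
\begin{equation}\label{inverse}
x<b(v)\ \Rightarrow\ G(x)<v,\qquad x>b(v)\ \Rightarrow\ G(x)\ge v .
\end{equation}
In rounds that are not skipped, this applies to $x=S$ and $x=S\pm1/K$. With $b_0=b(\half)$ it gives
\begin{equation}\label{slab}
|S-b_0|<1/K\quad\Rightarrow\quad|\eta-\half|\le\zeta .
\end{equation}

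For a cell $I=[u,u+L)$ put
\[
m_I=\frac{b(u-L)+b(u+2L)}2,\qquad w_I=\frac{b(u+2L)-b(u-L)}2+\frac1{2nK},\qquad
\Gamma^I=\frac{(\eta-q)(S-b(q))}{w_I}.
\]
By \eqref{inverse}, $\Gamma^I\ge0$. Say that a round \emph{stops} at $I$ if $A^I(1-F^I)=1$. Each round stops at no more than one cell. Let
\[
a_I=\E\sum_tA^I,\qquad f_I=\E\sum_tA^IF^I .
\]
Let $\gamma_I$, $d_I$ and $z_I$ be the expected sums of $\Gamma^I$, $|\eta-q|$ and $\zeta$, respectively, over the rounds that stop at $I$. Then $\sum_Iz_I\le nr_K$.

\begin{lemma}\label{cell}
If $\lambda_0$ is small enough, every cell satisfies
\begin{align}
\gamma_I+Lf_I&\le Cp\Lambda/L+La_I/16,\label{c1}\\
d_I&\le Cp\Lambda/L+5La_I+2z_I.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Omit the superscript $I$. Let $\theta^*=(\omega_0/\|\omega_0\|,\,m_I)/w_I$. It lies in the box, and $\ell^*:=\ell_t(\theta^*)=(S-m_I)/w_I$. The function $\xi(q)=(b(q)-m_I)/w_I$ is nondecreasing on $I$ with values in $[-1,1]$, and $\Gamma=(\eta-q)(\ell^*-\xi(q))$.

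If $q\in I$ and $|\ell^*|>1$, then $|\eta-q|\ge L$ by \eqref{inverse}. Hence $\Gamma\ge L(|\ell^*|-1)_+$, and
\begin{equation}\label{comp}
\E\phi_t(\theta^*)\ge\E\,A\big\{\Gamma/2+(\eta-q)\xi(q)\big\}/\sigma .
\end{equation}
On the other hand, $(|\ell_t|-1)_+\ge F(|\ell_t|-1)$, and $\wh\mu_t|\ell_t|-1=\sigma-2\ge\sigma/2$ when $F=1$. With \eqref{acc} this gives
\begin{equation}\label{learn}
\mu_t\phi_t\le A\{(Y_t-q)e-LF/4\}+C/n .
\end{equation}
A nondecreasing function from $\mathcal G\cap I$ to $[-1,1]$ is a linear combination of the indicators $\I(q\ge v)$ with total absolute weight at most $3$. So Lemma~\ref{forecast} controls the sum over $t$ of the term with $\xi$ in \eqref{comp}, as well as that of the term with $e$ in \eqref{learn}. Insert both displays in Lemma~\ref{weights}, and use $\sigma<4$ when $F=0$. The result is
\[
\gamma_I/8+Lf_I/4\le\frac{Cp\Lambda+4\log|\mathcal A|}{\lambda_0L}+(C_0+12)\lambda_0La_I .
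\]
Fix $\lambda_0$ with $(C_0+12)\lambda_0\le1/128$. Then $\log|\mathcal A|\le C\Lambda$, and \eqref{c1} follows.

For \eqref{c2}, let $\chi(q)=1$ if $\xi(q)\le0$ and $\chi(q)=-1$ otherwise. We claim that for $q\in I$,
\[
\{\chi(q)(\eta-q)\}_+\le\Gamma+2L+\zeta .
\]
Suppose $\chi=1$. If $\ell^*>1$, then $\ell^*-\xi\ge1$ and $\Gamma\ge|\eta-q|$. If $\ell^*\le1$, then $S-1/K<b(u+2L)$, so $\eta\le u+2L+\zeta\le q+2L+\zeta$. The case $\chi=-1$ is symmetric, using $b(u-L)$.

Now write $|\eta-q|=2\{\chi(\eta-q)\}_+-\chi(\eta-q)$ and sum over the rounds that stop at $I$. Since $-\chi$ is nondecreasing, Lemma~\ref{forecast} gives
\[
d_I\le2\gamma_I+4La_I+2z_I+C\Lambda/L+9\lambda_0La_I .
\]
Together with \eqref{c1}, this proves \eqref{c2}.
\end{proof}

\subsection{The cascade}
Put $V=p\Lambda/h+nhQ(h)$. Let $\bar z_I$ be the sum of $z_{I'}$ over the cells $I'\subset I$ of length $h$.

\begin{lemma}\label{cascade}
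Every cell $I$ of length $L$ satisfies $La_I+\gamma_I+d_I\le C(h/L)(V+\bar z_I)+2z_I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{cell} it suffices to prove $La_I\le C_1(h/L)(V+\bar z_I)$ for a universal $C_1$.

Let $L=h$. A round with $A^I=1$ either has $F^I=1$, or stops at $I$ with $|\eta-q|>10h$, or has $|\eta-u|\le11h$. Therefore
\[
ha_I\le hf_I+d_I/10+11nhQ(h)\le CV+\big(\tfrac1{16}+\tfrac12\big)ha_I+z_I/5 ,
\]
which gives the claim.

Let $L>h$, and let $I',I''$ be the two halves of $I$. Then $a_I=f_{I'}+f_{I''}$. By \eqref{c1} and induction,
\[
La_I\le\frac{Cp\Lambda}L+\frac18\Big(\frac L2a_{I'}+\frac L2a_{I''}\Big)\le C\frac hLV+\frac{C_1}4\frac hL(2V+\bar z_I).
\]
The induction closes when $C_1\ge2C$.
\end{proof}

Define the loss of a forecast by
\[
\mathcal L_t=|\eta-\half|\;\I\big\{|q-\half|\le h\ \text{ or }\ (q-\half)(\eta-\half)<0\big\}.
\]

\begin{lemma}\label{loss}
$\E\sum_t\mathcal L_t\le C(\Lambda V+nr_K)$.
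\end{lemma}

\begin{proof}
By \eqref{slab}, rounds with $|S-b_0|<1/K$ contribute at most $nr_K$; we exclude them from now on. Rounds that stop at no cell contribute at most $a_{[0,1]}\le C(V+nr_K)$. We show that the rounds stopping at $I$ contribute at most $3\pi_I(La_I+\gamma_I+d_I)$, where
\begin{equation}\label{pi}
0\le\pi_I\le1,\qquad\sum_{I\text{ of length }L}\pi_I\le C\Lambda\quad\text{for each }L .
\end{equation}

At most five cells of each length have $u-2L<\half<u+3L$. For these, $\mathcal L_t\le|\eta-q|+3L$, and we take $\pi_I=1$.

Next let $u\ge\half+2L$, and put $\Delta(v)=|b(v)-b_0|+1/K$. If $\mathcal L_t>0$, then $\eta<\half<q$. So $\mathcal L_t\le|\eta-q|$ and $S\le b_0-1/K$. It follows that $|S-b(q)|\ge\Delta(u-L)$, and hence $\mathcal L_t\le\Gamma^Iw_I/\Delta(u-L)$. We may therefore take
\[
\pi_I=\min\Big\{1,\frac{w_I}{\Delta(u-L)}\Big\}\le\log\frac{\Delta(u+2L)}{\Delta(u-L)}+\frac1{2n},
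\]
where we used $\min\{1,(x-1)/2\}\le\log x$ for $x\ge1$. On $[\half,\infty)$ the function $\Delta$ is nondecreasing with values in $[1/K,4K+1/K]$. The logarithms telescope, and the sum over these cells of length $L$ is at most $3\log(4K^2+1)+\half$. Cells with $u+3L\le\half$ are handled in the same way, with $u-L$ and $u+2L$ interchanged. This proves \eqref{pi}.

Finally, $\sum_Lh/L\le2$, and the $\bar z_I$ of any one length sum to at most $nr_K$. Lemma~\ref{cascade} and \eqref{pi} complete the proof.
\end{proof}

\subsection{The candidates}

\begin{lemma}\label{rule}
$\E\sum_tU_t|q-\half|\le C(\Lambda V+nr_K)$.
\end{lemma}

\begin{proof}
The rule learner has dimension at most $Cp\Lambda$. Choose $\theta^*$ in its box with
\[
\ell^*=\ell_t(\theta^*)=K(S-b_0),\qquad \beta^*_\tau=\max\{1,K|b(\tau)-b_0|\}.
\]
We claim that
\begin{equation}\label{valid}
s(\eta-\tau)(s\ell^*-\beta^*_\tau)-\kappa(s\ell^*)_-\ge-\zeta .
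\end{equation}
There are three cases, each using \eqref{inverse}.
\begin{itemize}
\item If $s\ell^*<0$, then $s(\eta-\tau)\le-\kappa$, and the left side is nonnegative.
\item If $s\ell^*>\beta^*_\tau$, then $s(\eta-\tau)\ge0$, with the same conclusion.
\item Otherwise the left side can be negative only if $0\le s\ell^*<\beta_\tau^*$ and $s(\eta-\tau)>0$. The last inequality forces $s\ell^*\ge K|b(\tau)-b_0|$. So $\beta_\tau^*=1$ and $|S-b_0|<1/K$. The left side is then at least $-|\eta-\half|$, and \eqref{slab} applies.
\end{itemize}
As $\sigma^\star_t\ge1$, \eqref{valid} gives $\E\sum_t\phi^\star_t(\theta^*)\ge-nr_K$.

When $U_t=1$ we have $\wh\mu^\star_t(s\ell_t)\le0$. Hence $\wh\mu^\star_t(s\ell_t)_-\ge\wh\mu^\star_t|\ell_t|/2$ and $e^\star\le-\wh\mu^\star_t\beta_\tau/\sigma^\star$. Also $s(q-\tau)\ge\kappa$. Splitting $Y_t-\tau=(Y_t-q)+(q-\tau)$ and using \eqref{acc}, we get
\[
\mu_t^\star\phi_t^\star\le U_t\{s(Y_t-q)e^\star-\kappa/2\}+C/n .
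\]
Since $\kappa>|q-\half|/4$, Lemmas \ref{forecast} and \ref{weights} yield
\[
\tfrac18\,\E\sum_tU_t|q-\half|\le nr_K+Cp\Lambda^2/h+(C_0+3)\lambda_0h\,\E\sum_tU_t .
\]
The last term is absorbed in the left side, because $hU_t\le U_t|q-\half|$.
\end{proof}

In every round that is not skipped,
\[
(\eta-\half)\{g_0(X_t)-g_{\omega_t,c_t}(X_t)\}\le\mathcal L_t+U_ts(\eta-q)+U_t|q-\half| .
\]
By Lemma~\ref{forecast}, the expected sum of the middle term is at most $C\Lambda/h+\E\sum_tU_t|q-\half|$. Skipped rounds add at most $nr_K$ to the expected sum of the left side. The candidate $(\omega_t,c_t)$ is independent of $X_t$, so the left side has expectation $\E\,\Reg(\omega_t,c_t)/4$. Lemmas \ref{loss} and \ref{rule} now show that $\Reg_*=\min_{t\le n}\Reg(\omega_t,c_t)$ satisfies
\begin{equation}\label{best}
\E\,\Reg_*\le C(\Lambda V/n+r_K).
\end{equation}

\subsection{The second stage}
We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl}. For a class of sets of VC dimension $d$ and the empirical law $\nu_m$ of $m$ independent draws from $\nu$, it gives, with probability at least $1-\delta$,
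\[
|\nu_m(E)-\nu(E)|\le C\{\sqrt{x\nu(E)}+x\}\ \text{ for all $E$ in the class},\qquad x=\frac{d\log(2m+1)+\log(8/\delta)}m .
\]
Apply it in both groups to the classes of sets $\{g_{\omega,c}>g_0\}$ and $\{g_{\omega,c}<g_0\}$, whose VC dimensions are at most $p+1$. We have $P_0,P_1\le2P$, and \eqref{regret} implies
\begin{equation}\label{disagree}
P(g_{\omega,c}\ne g_0)\le Q(h)+\Reg(\omega,c)/(4h).
\end{equation}
Hence, with probability at least $1-1/n$, for all $(\omega,c)$,
\[
|\wh J(\omega,c)-\wh J^{\rm or}+\Reg(\omega,c)|\le hP(g_{\omega,c}\ne g_0)+\frac{Cp\log n}{nh}\le\frac{\Reg(\omega,c)}4+\frac{CV}n .
\]
On this event the definition of $\wh J$ gives
\[
-\tfrac54\Reg_*-CV/n\le\wh J-\wh J^{\rm or}\le-\tfrac34\Reg(\wh\omega,\wh c)+CV/n .
\]
With \eqref{best}, this proves the first bound in \eqref{mainbound}. The second follows because $\wh J^{\rm or}$ is unbiased for $J_0$ with variance at most $1/(2n)$. For the last assertion take $h=(p\log n/n)^{1/(2+\alpha)}$; if this exceeds $1$, the assertion is trivial. \qed

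\section{Proofs of Corollary \ref{cutoff} and Theorem \ref{clt}}

\begin{proof}[Proof of Corollary \ref{cutoff}]
(a) By (A2), $S$ has no atoms. So $\zeta\to0$ almost surely, $r_K\to0$ and $\epsilon_n\to0$. Theorem~\ref{main} gives $\wh J\to_PJ_0$ and $\Reg(\wh\omega,\wh c)\to_P0$.

Every $c$ at which the risk, as a function of $\omega_0'T$, equals or crosses $\half$ maximizes $J(\omega_0,\cdot)$. By (B), therefore, $\eta\ne\half$ and $g_0=g_{\omega_0,c_0}$ almost surely.

Let $(\omega^{(k)},c^{(k)})$ be unit vectors with regret tending to zero and with limit $(\omega,c)$. By \eqref{regret}, their rules converge to $g_0$ in probability. Hence $(\omega'T-c)(\omega_0'T-c_0)\ge0$ almost surely. Condition on $T_{-1}=(T_2,\dots,T_p)$. By (A2) the inequality holds for all real values of $T_1$. So $\omega_1\ge0$, and the first factor vanishes at the root of the second:
\[
(\omega_{-1}-\omega_1\omega_{0,-1})'T_{-1}=c-\omega_1c_0\quad\text{almost surely}.
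\]
As the support lies in no affine hyperplane, $(\omega,c)=\omega_1(\omega_0,c_0)$ with $\omega_1>0$. The zero vector has regret $J_0>0$, so compactness of the unit sphere proves (a).

(b) Let $\omega_1=1$ and $\delta=(\omega_{-1}-\omega_{0,-1},\,c-c_0)$. The rules $g_{\omega,c}$ and $g_0$ differ when $T_1$ lies in an interval of length $|\delta'(T_{-1},-1)|$ with endpoint $t_0=c_0-\omega_{0,-1}'T_{-1}$. Let $f$ be the conditional density in (A2). If $\delta\to0$ and $\delta/\|\delta\|\to v$, Fatou's lemma gives
\[
\liminf\frac{\mathbb P(g_{\omega,c}\ne g_0)}{\|\delta\|}\ge\E\big[f(t_0\mid T_{-1})\,|v'(T_{-1},-1)|\big]>0 .
\]
The population law of $T$ is at most $2P$. So for small $\delta$, $\|\delta\|$ is at most a constant times $P(g_{\omega,c}\ne g_0)$. Now use part (a), Theorem~\ref{main}, and \eqref{disagree} with $h=(\log n/n)^{1/(2+\alpha)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
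The variance $s_n^2$ of $\wh J^{\rm or}$ is of exact order $1/n$, and $(\wh J^{\rm or}-J_0)/s_n\to_dN(0,1)$ by Lindeberg's theorem. Theorem~\ref{main} gives $\wh J-\wh J^{\rm or}=o_P(s_n)$.

Choose $h$ that attains the infimum in $\epsilon_n$ within a factor of two. Since $\sqrt n\,\epsilon_n\to0$, we have $h\sqrt n\to\infty$, $Q(h)\to0$ and $p\log n/n\to0$. By \eqref{disagree} and Theorem~\ref{main}, $P(g_{\wh\omega,\wh c}\ne g_0)\to_P0$. Empirical probabilities of halfspaces converge uniformly, because $p\log n/n\to0$. So $\wh{Se}$ and $\wh{Sp}$ differ from the sensitivity and specificity of $g_0$ by $o_P(1)$, and $\wh s/s_n\to_P1$.
\end{proof}

\section{Proofs of Theorem \ref{lower} and Proposition \ref{auc}}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $d=p-1$ and $a=\frac1{16}(d/n)^{1/(2+\alpha)}$. For $\delta\in(0,\half]$ let $\pi=(\delta a)^\alpha$, so that $n\pi a^2/d\le1/256$. Define $P$ as follows.
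\begin{itemize}
\item With probability $1-\pi$, $T_{-1}=0$ and $T_1$ is uniform on $[-\frac14,\frac14]$.
\item With probability $\pi/d$ for each $j\le d$, the subject is in stratum $j$. There $T_{-1}$ is a fair sign $\xi$ times the $j$th unit vector, and $T_1$ is independently uniform on $[-\delta a,\delta a]$.
\end{itemize}
For $u\in[-1,1]^d$ let $\eta=\half+T_1+au'T_{-1}\in[\frac14,\frac34]$, $dP_1=2\eta\,dP$ and $dP_0=2(1-\eta)dP$. This is a single index model with
\[
Q(h)\le4h+\pi\min\{1,h/(\delta a)\}\le5h^\alpha\quad(h\le1),\qquad r_{n^2}\le2\sqrt p/n^2\le1/n .
\]
So it belongs to $\mathcal P_\alpha$. If $T\sim P_0$ then $-T\sim P_1$, so the data are equivalent to $2n$ draws from $P_1$.

\emph{Regret.} Take $\delta=\half$ and $u\in\{-1,1\}^d$. In stratum $j$ we have $|\eta-\half|\ge a/2$, and changing the sign of $u_j$ reverses $g_0$ there. For any rule, the contributions of this stratum to the regrets under the two signs therefore sum to at least $2a\pi/d$. The chi-square divergence between the two laws of one observation is at most $32a^2\pi/d$. So the Kullback--Leibler divergence between the two laws of the data is at most $1/4$, and their total variation distance is below $1/2$. Averaging over $u$ and summing over $j$ shows that the maximal expected regret is at least $a\pi/2$. This is the first bound.

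\emph{Index.} By \cite[Lemma 1]{cl} and Bernstein's theorem on the polynomial approximation of $|x|$, there is a universal $c_2\in(0,1]$ with the following property. For each even $k\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have the same first $k$ moments and satisfy $\int|x|\,d(\nu_1-\nu_0)\ge c_2/k$. Take the least even $k$ with $4^k\ge8d$, and put $\delta=c_2/(2k)$. Under prior $i$, draw the $u_j$ independently from $\nu_i$. We have
\[
J_0=2\E_P|\eta-\half|=\frac{1-\pi}4+\frac{2\pi a}d\sum_j\psi(u_j),\qquad \psi(x)=\frac12\int_{-1}^1|x+\delta v|\,dv ,
\]
with $|x|\le\psi(x)\le|x|+\delta$. The two prior means of $J_0$ thus differ by at least $c_2\pi a/k$. Its prior standard deviations are at most $2\pi a/\sqrt d$.

The law of the stratum counts $N_j$ does not depend on $u$. Relative to the case $u=0$, an observation in stratum $j$ has density $1+u_jW$. Here $W=2a\xi/(1+2T_1)$ has mean zero and second moment at most $8a^2$ when $u=0$. Expand the product of these densities into orthogonal terms. Given $N_j$, the squared $L^2$ distance between the two mixture densities for stratum $j$ is then at most
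\[
4\sum_{l>k}\binom{N_j}l(8a^2)^l .
\]
Since $\E\binom{N_j}l\le(2n\pi/d)^l$, the total variation distance between the two mixtures of the full data is at most
\[
d\Big(\sum_{l>k}16^{-l}\Big)^{1/2}\le d\,4^{-k}\le\tfrac18 .
\]
Let $d$ exceed a large universal constant. By Chebyshev's inequality, under each prior $J_0$ lies within a quarter of the gap between the means of its own mean, with probability at least $7/8$. An estimator with error below a quarter of the gap then identifies the prior. So any estimator errs by at least that amount with probability at least $5/16$ under one of the priors. Its maximal risk is at least $\pi a/(Ck)$, which gives the second term of the bound.

For the first term, take $T_{-1}=0$, $T_1$ uniform on $[-\frac14,\frac14]$, and $\eta=\half+bT_1$ with $b\in\{1,1+n^{-1/2}\}$. Both models lie in $\mathcal P_\alpha$, and $J_0=b/4$. The Kullback--Leibler divergence between the two laws of the data is bounded by a universal constant, so the maximal risk is at least $n^{-1/2}/C$. When $d$ is bounded, this term dominates the second.
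\end{proof}

\begin{proof}[Proof of Proposition \ref{auc}]
Let $n$ be large, $\delta=n^{-1/4}$ and $w=1-3\delta$. Use the following laws:
\[
\begin{array}{c|ccccc}
&A_+=(0,1)&A_-=(0,-1)&B_+=(3,1)&B_-=(3,-1)&(-3,0)\\\hline
P_1&2\delta&\delta&w/3&w/3&w/3\\
P_0&\delta&2\delta&w/6&w/6&2w/3
\end{array}
\]
With $\omega_0=(1,\half)$, the risk is $2/3$ for positive scores and $1/3$ for negative ones. So the model lies in $\mathcal P_0$, and $J_0=1/3$.

For $|\vartheta|\le1$, two points with different first coordinates have scores at least $1$ apart, in an order that does not depend on $\vartheta$. Let $\Phi$ be the normal distribution function. The smoothed AUC is the average of $\Phi(\omega'(T_i^1-T_j^0)/h_n)$ over all pairs $(i,j)$. Uniformly in $\vartheta$, it equals a term free of $\vartheta$ plus $W\Phi(2\vartheta/h_n)+o(n^{-1/2})$, where
\[
W=\sum_{E\in\{A,B\}}\big\{\wh P_1(E_+)\wh P_0(E_-)-\wh P_1(E_-)\wh P_0(E_+)\big\}.
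\]
The term with $E=A$ is $3n^{-1/2}+o_P(n^{-1/2})$. The term with $E=B$, multiplied by $\sqrt n$, has a centered nondegenerate normal limit. Hence $W<-n^{-1/2}$ with probability bounded away from zero.

On this event, for large $n$, the value $\vartheta=-1$ beats every $\vartheta\ge0$. So the maximizer is negative and ranks $A_-$ above $A_+$. Every cutoff then has index at most $w/3=J_0-\delta$. Empirical indices on five points are uniformly within $O_P(n^{-1/2})$ of the true ones, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{imperfect}}
Write $a=\mathrm{ppv}$ and $b=\mathrm{npv}$, and mark quantities for the groups defined by $R$ with a tilde. Conditional independence gives $\wt P_1=aP_1+(1-a)P_0$ and $\wt P_0=(1-b)P_1+bP_0$. Hence $\wt P_1-\wt P_0=\rho(P_1-P_0)$, so that $\wt J_0=\rho J_0$, as in \cite{sun}, and $\wt\Reg=\rho\,\Reg$. Moreover $d\wt P=k(\eta)\,dP$ and $\wt\eta=m(\eta)$, where
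\[
k(x)=(1+a-b)x+(1-a+b)(1-x)\in[\rho,2],\qquad m(x)=\frac{ax+(1-a)(1-x)}{k(x)} .
\]
Direct calculation gives
\[
m(y)-m(x)=\frac{\rho(y-x)}{k(x)k(y)} .
\]
So $m$ is increasing with slope at least $\rho/4$. The new groups therefore obey the single index model with link $m\circ G$, and $\wt Q(\rho h/4)\le2Q(h)$.

For $x\le\eta\le y$ we have $k(\eta)\le\max\{k(x),k(y)\}$, whence $k(\eta)\{m(y)-m(x)\}\le y-x$. Thus $\wt r_K\le2r_K$, and $\wt\epsilon_n\le4\rho\,\breve\epsilon_n$. Apply Theorem~\ref{main} to the new groups and divide by $\rho$. \qed

\begin{thebibliography}{99}\small
\bibitem{su} Su JQ, Liu JS. Linear combinations of multiple diagnostic markers. \emph{J Am Stat Assoc} 88, 1993.
\bibitem{pepe} Pepe MS, Cai T, Longton G. Combining predictors for classification using the area under the receiver operating characteristic curve. \emph{Biometrics} 62, 2006.
\bibitem{ma} Ma S, Huang J. Combining multiple markers for classification using ROC. \emph{Biometrics} 63, 2007.
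\bibitem{youden} Youden WJ. Index for rating diagnostic tests. \emph{Cancer} 3, 1950.
\bibitem{yin} Yin J, Tian L. Optimal linear combinations of multiple diagnostic biomarkers based on Youden index. \emph{Stat Med} 33, 2014.
\bibitem{sun} Sun A, Li Y, Zhou XH. Biomarker combination based on the Youden index with and without gold standard. arXiv:2412.17471.
\bibitem{clv} Cl\'emen\c con S, Lugosi G, Vayatis N. Ranking and empirical minimization of U-statistics. \emph{Ann Stat} 36, 2008.
\bibitem{hsieh} Hsieh F, Turnbull BW. Nonparametric methods for evaluating diagnostic tests. \emph{Stat Sinica} 6, 1996.
\bibitem{yuan} Yuan M, Li P, Wu C. Semiparametric inference of the Youden index and the optimal cutoff point under density ratio models. arXiv:2005.04362.
\bibitem{chang} Chang Y, Liu S, Tian Q, Li P. Semiparametric receiver operating characteristic analysis in the presence of an imperfect reference standard via a Box--Cox density ratio model. arXiv:2609.09401.
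\bibitem{zheng} Zheng F, Li P, Yu T. Maximum smoothed likelihood method for the combination of multiple diagnostic tests, with application to the ROC estimation. arXiv:2601.03675.
\bibitem{sun2} Sun A, Deng Z, Zhao J, Li H, Zhou XH. Biomarkers selection and combination based on the weighted Youden index. arXiv:2509.02090.
\bibitem{tsy} Tsybakov AB. Optimal aggregation of classifiers in statistical learning. \emph{Ann Stat} 32, 2004.
\bibitem{mn} Massart P, N\'ed\'elec \'E. Risk bounds for statistical learning. \emph{Ann Stat} 34, 2006.
\bibitem{bbl} Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab Stat} 9, 2005.
\bibitem{jp} Johnson DS, Preparata FP. The densest hemisphere problem. \emph{Theor Comput Sci} 6, 1978.
\bibitem{kakade} Kakade S, Kalai AT, Kanade V, Shamir O. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
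\bibitem{hu} Hu L, Tian K, Yang C. Omnipredicting single-index models with multi-index models. arXiv:2411.13083.
\bibitem{ckmy} Chen S, Koehler F, Moitra A, Yau M. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.
\bibitem{ckst} Chandrasekaran G, Kontonis V, Stavropoulos K, Tian K. Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.
\bibitem{dkktz} Diakonikolas I, Kane DM, Kontonis V, Tzamos C, Zarifis N. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705.
\bibitem{vts} Vovk V, Takemura A, Shafer G. Defensive forecasting. AISTATS, 2005.
\bibitem{foster} Foster DP. A proof of calibration via Blackwell's approachability theorem. \emph{Games Econ Behav} 29, 1999.
\bibitem{gollakota} Gollakota A, Gopalan P, Klivans AR, Stavropoulos K. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.
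\bibitem{okk} Okoroafor P, Kleinberg R, Kim MP. Near-optimal algorithms for omniprediction. FOCS, 2025.
\bibitem{bk} Blum A, Kalai A. Universal portfolios with and without transaction costs. \emph{Mach Learn} 35, 1999.
\bibitem{be} Bubeck S, Eldan R. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
\bibitem{tsybook} Tsybakov AB. \emph{Introduction to Nonparametric Est
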